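# A Minimum Noise Principle for the Ensemble Kalman Filter with a Saturating Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely many control laws make the ensemble Kalman filter (EnKF) exact for a linear Gaussian model. The optimal transport criterion of Taghvaei and Mehta selects one that injects no noise. This paper determines how much noise is needed when the sensor saturates. The signal is linear Gaussian, and the particles are corrected by the usual square-root feedback.

For every bounded Lipschitz sensor, in every dimension, the normalized gain of each noise-free mean-field filter vanishes in time average. If the signal is stable with nondegenerate noise, the time-averaged error tends to that of the estimate which uses no data. For such a scalar signal and a monotone sensor with positive slope near the origin, the $N$-particle filter fails in the same way as $N$ and time tend to infinity in any manner.

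For a stable signal with nondegenerate noise, let a linear sensor $H$ saturate smoothly at level $L$. Consider the control laws with nondegenerate noise whose large-ensemble, long-time estimate approaches the Kalman estimate as $L\to\infty$. The infimum of their normalized noise rates is exactly $\mathrm{Tr}(H\Sigma_\infty H^\top)$, twice the mutual information rate of the linear model. Explicit laws approach this infimum. With moment-preserving noise, their long-time mean squared distance from the Kalman estimate is $O(L^{-2})$ in dimension $d$, uniformly over $N\ge d+2$.

## I. Introduction

An ensemble Kalman filter steers a cloud of equally weighted particles by feedback from the observations. For a linear Gaussian model, the control law is called *exact* if the conditional law of a particle equals the posterior. Exactness leaves much freedom. In particular, the process noise may be simulated, or it may be imitated by a drift that pushes the particles away from their mean.

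Taghvaei and Mehta [1] remove this freedom by optimal transportation. Their criterion first minimizes the injected noise and then the displacement. When the covariance is nonsingular, the minimum noise is zero, and the result is the optimal transport feedback particle filter (FPF). Its empirical moments obey the Kalman equations, so its Monte Carlo error decays in time even for finite $N$.

The EnKF is mostly applied to nonlinear models, where the exact control laws are no longer equivalent. This paper compares them under a common nonlinearity, a sensor of bounded range. Examples are saturating instruments and measurements of phase.

The comparison turns on a simple mechanism. The push that imitates noise grows linearly with the distance from the mean, while the feedback from a bounded sensor is bounded. Particles in the tail therefore escape and come to carry the variance. The remaining particles contract, and the gain is lost. Injected noise prevents this because it replaces part of the push. The main question is how much noise is required.

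### A. Contributions of this paper

The signal is linear Gaussian throughout, and the filters are those of Sec. II. "Stable" refers to Assumption (I), which includes nondegenerate signal noise.

1. **Noise-free control laws.** For every bounded Lipschitz sensor and every noise-free law, the mean-field filter satisfies
$$\int_0^\infty \frac{\mathrm{Tr}(K_t^\top\Sigma_t^{-1}K_t)}{1+t}\,dt\le 2d(M^2+6).$$
Here $K_t$ is the gain, $\Sigma_t$ the covariance, and $M$ the diameter of the sensor's range (Thm. 1). For a stable signal, the filter loses all benefit of the data in time average (Cor. 1). The estimate also holds for the mean-field ensemble transform filter in discrete time (Prop. 1).

2. **Finite ensembles.** For a stable scalar signal and a bounded monotone sensor with positive slope near the origin, a large noise-free ensemble collapses with high probability and never recovers (Thm. 2).

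3. **Noise limits information.** For a stable signal, a bounded sensor and nondegenerate injected noise, the long-run information rate exceeds the noise rate by at most an amount that vanishes as $N\to\infty$. This holds in every dimension (Thm. 3).

4. **The minimum noise.** For a stable signal and a smoothly saturating sensor, this bound is sharp. Explicit laws with nearly minimal noise are accurate for every $N\ge d+2$, with no Monte Carlo term in the error bound (Thms. 4 and 5).

### B. Literature survey

The freedom in the control law is described in [1], [5], [6]. The stochastic feedback considered here comes from [2], [3]. Its noise-free form is studied in [4], where long-time accuracy is proved for full linear observations with small noise. Long-time results for linear models are surveyed in [7], and non-Gaussian initial laws are treated in [8]. For nonlinear models, mean-field limits appear in [9], [10], and accuracy near the linear case in [11]. These last three works concern finite horizons.

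The closest work is on *ensemble clustering*. Square-root filters have been observed to form a tight cluster with a few outliers, and to deteriorate as the ensemble grows [12]–[14]. Amezcua et al. [15] give evidence that clustering caused by nonlinear dynamics is transient and does not lead to filter failure. Thm. 2 shows that both conclusions are reversed for a saturating sensor. Lei, Bickel and Snyder [16] rigorously compare the sensitivity of one stochastic and one deterministic update to a non-Gaussian forecast. A different failure, blow-up of the ensemble, is constructed in [17]. No earlier result on the amount of noise required appears to be available.

Several ideas are borrowed. It is classical that bounded feedback cannot globally stabilize an exponentially unstable linear system [18]. The projected noise of Sec. II-C is a continuous-time version of Pham's second-order exact sampling [19]. The Lyapunov function $x^\top\Sigma_t^{-1}x$ is standard in Kalman filtering; see [8] for its use with the EnKF. The information-theoretic reading of the rates follows Duncan [20] and Mitter and Newton [21].

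### C. Paper outline

Sec. II defines the filters. Sec. III treats the noise-free laws, and Sec. IV determines the minimum noise. All proofs are in the Appendices.

**Notation:** $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. Positive constants $C,c,\alpha$ may change from line to line. For a real process $Y$,
$$\overline{Y}:=\limsup_{T\to\infty}\frac1T\int_0^T \mathsf E[Y_t]\,dt .$$

## II. The Family of Control Laws

### A. Preliminaries

The model is
$$dX_t=AX_t\,dt+\sigma_B\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t. \tag{1}$$
Here $X_t\in\mathbb R^d$ and $X_0\sim\mathcal N(\mu_0,\Gamma_0)$ with $\Gamma_0\succ0$. The standard Wiener processes $B,W$ and $X_0$ are independent. The vector-valued sensor $h$ has Lipschitz constant $\ell$. Put $\Sigma_B=\sigma_B\sigma_B^\top$. Two assumptions are used where stated.

**Assumption (I):** $A$ is Hurwitz and $\Sigma_B\succ0$.

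**Assumption (II):** $M:=\sup_{x,y}|h(x)-h(y)|$ is finite and positive.

Under (I), let $\Gamma_\infty$ be the stationary covariance of the signal. Then $\mathrm{Tr}(\Gamma_\infty)$ is the long-run mean squared error of the best estimate that uses no data.

### B. The mean-field filters

Let $\langle\cdot\rangle$ denote conditional expectation given the observations. For a process $\bar X_t$, set
$$m_t=\langle \bar X_t\rangle,\qquad \xi_t=\bar X_t-m_t,\qquad \hat h_t=\langle h(\bar X_t)\rangle,\qquad \tilde h_t=h(\bar X_t)-\hat h_t,$$
$$\Sigma_t=\langle\xi_t\xi_t^\top\rangle,\qquad K_t=\langle\xi_t\tilde h_t^\top\rangle .$$

**Definition 1.** A *control law* is a pair $(\sigma,\Omega)$ of locally Lipschitz $d\times d$ matrix functions of $(\Sigma,K)$, defined for $\Sigma\succ0$, with $\Omega$ skew-symmetric. Put $R=\sigma\sigma^\top$. The law is *noise-free* if $R\equiv0$ and *nondegenerate* if $R\succ0$ everywhere.

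The associated filter is
$$d\bar X_t=A\bar X_t\,dt+K_t\Big(dZ_t-\frac{h(\bar X_t)+\hat h_t}{2}\,dt\Big)+\Big(\frac{\Sigma_B-R_t}{2}+\Omega_t\Big)\Sigma_t^{-1}\xi_t\,dt+\sigma_t\,d\bar B_t. \tag{2}$$
The initial condition $\bar X_0\sim\mathcal N(\mu_0,\Gamma_0)$ and the Wiener process $\bar B$ are independent of each other and of (1). Equivalently,
$$dm_t=Am_t\,dt+K_t(dZ_t-\hat h_t\,dt), \tag{3}$$
$$d\xi_t=F_t\xi_t\,dt-\tfrac12K_t\tilde h_t\,dt+\sigma_t\,d\bar B_t,\qquad F:=A+\Big(\frac{\Sigma_B-R}{2}+\Omega\Big)\Sigma^{-1}. \tag{4}$$

If $h(x)=Hx$, the drift matrix in (4) is $G=F-\frac12\Sigma H^\top H$. This is the general solution of the exactness condition of [1],
$$G\Sigma+\Sigma G^\top+R=\mathrm{Ricc}(\Sigma):=A\Sigma+\Sigma A^\top+\Sigma_B-\Sigma H^\top H\Sigma .$$
Three choices are familiar:

1. The stochastic FPF [2], [3] has $R=\Sigma_B$ and $\Omega=0$.
2. The deterministic filter of [4] has $R=0$ and $\Omega=0$.
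3. The optimal transport FPF [1] has $R=0$, with $\Omega$ chosen to make $F-\frac12KK^\top\Sigma^{-1}$ symmetric.

**Remark 1.** The feedback in (2) is the standard square-root, or constant-gain FPF, feedback. Two other extensions to nonlinear $h$ lie outside this family. The perturbed-observation filter gives $\tilde h$ the weight $1$ in (4). A filter that replaces $\tilde h$ by its linear regression on $\xi$ keeps the mean-field law Gaussian by construction.

### C. Finite-$N$ implementation

Let $N\ge d+2$. For particles $X_t^i=m_t+\xi_t^i$, the quantities $m_t$ and $\hat h_t$ are arithmetic means. Every other bracket stands for $\frac1{N-1}\sum_i$. In (2), the noise of particle $i$ is
$$d\tilde B_t^i=\beta\sum_j\Pi_{ij}\,dB_t^j,\qquad \Pi_{ij}=\delta_{ij}-\frac1N-\frac{(\xi_t^i)^\top\Sigma_t^{-1}\xi_t^j}{N-1},\qquad \beta^2=\frac{N-1}{N-1-d}, \tag{5}$$
where the $B^j$ are independent Wiener processes. The matrix $\Pi$ is an orthogonal projection of rank $N-1-d$. It removes the part of the noise that would disturb the empirical mean and covariance.

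For $R=0$, this is the usual deterministic particle system. The mean-field filter is denoted by $N=\infty$, and a "fraction of the particles" then means a conditional probability.

**Lemma 1.** Let $d+2\le N\le\infty$ and $\Sigma_0\succ0$. The filter has a unique global solution, its mean obeys (3), and
$$\dot\Sigma_t=F_t\Sigma_t+\Sigma_tF_t^\top+R_t-K_tK_t^\top=A\Sigma_t+\Sigma_tA^\top+\Sigma_B-K_tK_t^\top. \tag{6}$$
Under (I), the norms of $\Sigma_t$, $\Sigma_t^{-1}$ and $K_t$ have a bound that depends only on $A$, $\Sigma_B$, $\ell$ and bounds for $\|\Sigma_0\|,\|\Sigma_0^{-1}\|$.

Thus, for a linear sensor, every control law reproduces the Kalman equations with finitely many particles. The *information rate* and the *noise rate* are
$$\iota_t=\mathrm{Tr}(K_t^\top\Sigma_t^{-1}K_t),\qquad \nu_t=\mathrm{Tr}(\Sigma_t^{-1}R_t). \tag{7}$$
By (6), $\iota_t$ is the rate at which the observations reduce $\log\det\Sigma_t$.

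## III. Noise-Free Control Laws

In this section, a finite ensemble is initialized with i.i.d. samples from $\mathcal N(\mu_0,\Gamma_0)$, independent of (1), as in [1].

### A. Loss of the gain

**Theorem 1.** Consider any noise-free control law under Assumption (II).

(i) The mean-field filter satisfies, almost surely and for every $T$,
$$\int_0^T\frac{\iota_t}{1+t}\,dt\le 2d(M^2+6). \tag{8}$$

(ii) For finite $N$, (8) holds with $T=T_N:=\log N/(3M^2)$ on an event that depends only on the initial ensemble and has probability tending to one as $N\to\infty$.

The bound does not depend on $A$, $\Sigma_B$, $\Omega$ or the data. For a Kalman filter with a nonzero limiting gain, the same integral diverges as $T\to\infty$.

**Corollary 1.** Under (I) and (II), every noise-free mean-field filter satisfies
$$\overline{\|K\|^2}=0,\qquad \lim_{T\to\infty}\frac1T\int_0^T\mathsf E|X_t-m_t|^2\,dt=\mathrm{Tr}(\Gamma_\infty).$$

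This applies even if $h$ is exactly linear on an arbitrarily large ball. Both results are proved in Appendix B.

### B. Discrete time

Consider the mean-field ensemble transform filter with the symmetric square root [22] and unit observation noise. Follow each update by a linear forecast and any multiplicative inflation, combined into a matrix $F_n$. With the notation of Sec. II-B,
$$\xi_{n+1}=F_n\big(\xi_n-K_nS_n^{-1/2}(I+S_n^{1/2})^{-1}\tilde h_n\big),\qquad S_n=I+\langle\tilde h_n\tilde h_n^\top\rangle. \tag{9}$$

**Proposition 1.** Suppose that (II) holds, $\xi_0\sim\mathcal N(0,\Gamma_0)$, and every $F_n$ is invertible. For any sequence of means $m_n$,
$$\sum_{n\ge0}\frac{\mathrm{Tr}(S_n^{-1}K_n^\top\Sigma_n^{-1}K_n)}{1+n}\le2d(M^2+6).$$

The bound is the same for every schedule of multiplicative inflation. The proof is in Appendix B.

### C. Finite $N$ and large time

Thm. 1(ii) leaves open whether a finite ensemble recovers after time $T_N$. The next result, proved in Appendix C, excludes this for scalar monotone sensors.

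**Theorem 2.** Let the state and observation be scalar, let $R=0$, and assume (I) and (II). Suppose that $h$ is nondecreasing and that, for some $\kappa,r>0$,
$$h(y)-h(x)\ge\kappa(y-x)\qquad\text{for }-2r\le x\le y\le 2r .$$
For each $\delta>0$ there are $T,N_0$ such that, for $N\ge N_0$, the following hold with probability at least $1-\delta$:

(i) $0\le K_t\le\delta$ for all $t\ge T$;

(ii) a fixed set of at least $(1-\delta)N$ particles stays within $\delta$ of $m_t$ for all $t\ge T$.

Moreover, as $t,N\to\infty$ in any manner,
$$\mathsf E|X_t-m_t|^2\to\Gamma_\infty,\qquad \mathsf E|\Sigma_t-\Gamma_\infty|\to0 .$$

**Remark 2.** In the limit, the reported variance equals the actual error. A comparison of ensemble spread with error therefore does not reveal that the data are being discarded.

## IV. The Minimum Noise

In this section, Assumption (I) holds. A finite ensemble starts from any fixed configuration with mean $\mu_0$ and covariance $\Gamma_0$.

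### A. Noise limits the information rate

**Theorem 3.** Consider a nondegenerate control law under (I) and (II). There is a constant $C$ with the following property. For each integer $T\ge1$ there is $N_0$ such that
$$\mathsf E\int_{t_0}^{t_0+T}(\iota_t-\nu_t)\,dt\le CT^{2/3}\qquad\text{for all }t_0\ge0,\quad N_0\le N\le\infty. \tag{10}$$
Consequently $\limsup_{N\to\infty}\overline{\iota-\nu}\le0$, and $\overline{\iota-\nu}\le0$ for $N=\infty$.

The proof is in Appendix D.

**Example 1.** Let $R=\gamma\Sigma_B$ with $0<\gamma<1$, so that a fraction $\gamma$ of the process noise is simulated. By (6),
$$\nu_t=\gamma\Big(\iota_t+2|\mathrm{Tr}A|+\frac d{dt}\log\det\Sigma_t\Big).$$
Hence
$$\limsup_{N\to\infty}\overline{\iota}\le\frac{2\gamma}{1-\gamma}|\mathrm{Tr}A| .$$
This ceiling is the same for all bounded Lipschitz sensors, however accurate.

### B. Error analysis for a saturating sensor

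Fix a matrix $H$ and a bounded nondecreasing $\phi\in C^2(\mathbb R)$ with $\phi(0)=0$, $\phi'(0)=1$, $\phi''$ bounded and $s\phi''(s)\le0$. An example is $\tanh$. For $L\ge1$, let
$$h(x)=L\,\phi(Hx/L), \tag{11}$$
where $\phi$ acts componentwise.

Let $\Sigma_\infty\succ0$ solve $\mathrm{Ricc}(\Sigma_\infty)=0$ and put $K_\infty=\Sigma_\infty H^\top$. Then $A-K_\infty H$ is Hurwitz. The benchmark is the steady-state Kalman filter run on the same data:
$$d\hat m_t=A\hat m_t\,dt+K_\infty(dZ_t-H\hat m_t\,dt),\qquad \hat m_0=\mu_0 .$$
Since $|h(x)-Hx|\le C|x|^2/L$, its long-run mean squared error is $\mathrm{Tr}(\Sigma_\infty)+O(1/L)$. This can be an arbitrarily small fraction of the error in Cor. 1.

For $\varepsilon>0$, define
$$R^\varepsilon=KK^\top+(\varepsilon+\chi)\Sigma,\qquad \chi=\|H\Sigma^{1/2}\|\,\|\Sigma^{-1/2}(K-\Sigma H^\top)\|. \tag{12}$$
The term $\chi$ vanishes for a linear sensor. It adds noise when saturation distorts the gain.

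**Theorem 4.** Consider the sensor (11) under (I). Let $\Omega$ be arbitrary, and suppose that either

(a) $R\succeq R^\varepsilon$ everywhere, for some $\varepsilon>0$; or

(b) the state and observation are scalar, and $R$ is a constant greater than $K_\infty^2$.

Then there is a constant $C$ such that, for all $L\ge1$ and $d+2\le N\le\infty$,
$$\limsup_{t\to\infty}\mathsf E\big[|m_t-\hat m_t|^2+\|\Sigma_t-\Sigma_\infty\|^2\big]\le \frac{C}{L^2}. \tag{13}$$

The proof is in Appendix E.

### C. The optimization problem

**Definition 2.** A control law is *robust* if, for the sensors (11),
$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \limsup_{t\to\infty}\ \mathsf E|m_t-\hat m_t|^2=0 .$$
Its *stationary noise rate* is $\nu_\infty=\mathrm{Tr}\big(\Sigma_\infty^{-1}R(\Sigma_\infty,K_\infty)\big)$.

The rate $\nu_\infty$ is a coordinate-free version of the cost $\mathrm{Tr}(\sigma\sigma^\top)$ minimized in [1]. With exactness as the only constraint, its minimum is zero. The main result gives the value when robustness is also required.

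**Theorem 5.** Under (I),
$$\inf\{\nu_\infty:\ (\sigma,\Omega)\text{ is nondegenerate and robust}\}=\mathrm{Tr}(H\Sigma_\infty H^\top). \tag{14}$$
The laws with $\sigma=(R^\varepsilon)^{1/2}$ approach the infimum as $\varepsilon\to0$. The same statements hold if robustness is defined with $N=\infty$.

The proof is in Appendix F. By Duncan's formula [20], the right-hand side of (14) is twice the mutual information rate between the signal and the unsaturated observations.

**Remark 3.**

1. In the scalar case, Example 1 has the sharp threshold
$$\gamma_*=K_\infty^2/\Sigma_B=1-\Sigma_\infty/\Gamma_\infty .$$
The filter is robust for $\gamma>\gamma_*$ and is not robust for $0<\gamma<\gamma_*$. The critical fraction of simulated noise equals the fraction of the variance that the observations remove.

2. The limit in $N$ matters. For fixed $N$, Lemma 1 gives $|\xi_t^i|\le C\sqrt N$. Steps 2–4 of Appendix E then prove (13) for every control law, with a constant depending on $N$. Insufficient noise causes failure in large ensembles.

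## V. Conclusions & Directions for Future Work

Control laws that agree on a linear Gaussian model can behave very differently when the sensor saturates. For stable signals, the noise-free mean-field filters lose the benefit of the observations. Among nondegenerate laws, the infimum of the noise rates compatible with robustness is the information rate of the Kalman filter. Noise near this level can be injected while retaining the finite-$N$ moment exactness of [1].

Three questions are not settled here.

1. For $R=0$ and $d>1$, the finite-$N$ result covers only times of order $\log N$.
2. Thm. 5 does not treat laws with singular, nonzero $R$, and it does not decide whether the infimum is attained.
3. The proofs give no practical estimate of $N_0$ in Thms. 2 and 3. Such estimates would locate the onset of failure in applications.

## Appendix A: Proof of Lemma 1

For $N=\infty$, place $(\bar X_0,\bar B)$ on a separate probability space and regard $\xi_t$ as an element of its $L^2$ space. For finite $N$, regard $\xi_t$ as an element of $\mathbb R^{Nd}$. Multiply the coefficients by a smooth cutoff in $\Sigma$, compactly supported in $\{\Sigma\succ0\}$. They are then Lipschitz on bounded sets of $(m,\xi)$ and have linear growth. Picard iteration and localization give a unique global solution. It remains to bound $\Sigma$ and $\Sigma^{-1}$ until the cutoff acts.

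For $N=\infty$, Itô's formula gives (6). For finite $N$,
$$\sum_i\Pi_{ij}=0,\qquad \sum_i\xi^i\Pi_{ij}=0,\qquad \beta^2\,\mathrm{Tr}\,\Pi=N-1 .$$
The injected noise therefore contributes nothing to $dm$ and exactly $R\,dt$ to $d\Sigma$. So (3) and (6) hold again.

Dropping $-KK^\top$ in (6) bounds $\Sigma_t$ above by the solution of the Lyapunov equation. By Cauchy–Schwarz,
$$KK^\top\preceq\langle|\tilde h|^2\rangle\Sigma\preceq\ell^2\,\mathrm{Tr}(\Sigma)\,\Sigma .$$
If $v$ bounds $\ell^2\mathrm{Tr}(\Sigma_s)$ on $[0,t]$, it follows that
$$\Sigma_t\succeq e^{-vt}e^{At}\Sigma_0e^{A^\top t}+\int_0^te^{-vs}e^{As}\Sigma_Be^{A^\top s}\,ds .$$
On any finite interval, a sufficiently wide cutoff thus never acts. Under (I), both bounds are uniform in time. ∎

## Appendix B: Proofs of Thm. 1, Cor. 1 and Prop. 1

**Proof of Thm. 1.**

*Step 1 (Removing the linear motion).* Let $\dot\Psi_t=F_t\Psi_t$ with $\Psi_0=\Gamma_0^{1/2}$. Put
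$$y_t=\Psi_t^{-1}\xi_t,\qquad k_t=\Psi_t^{-1}K_t,\qquad Q_t=\langle y_ty_t^\top\rangle .$$
By (4) and (6),
$$\dot y_t=-\tfrac12k_t\tilde h_t,\qquad \dot Q_t=-k_tk_t^\top .$$
Therefore
$$\int_0^\infty k_tk_t^\top dt\preceq Q_0,\qquad J_t:=\int_0^t\iota_s\,ds=\log\det Q_0-\log\det Q_t. \tag{15}$$
Since $|\tilde h|\le M$, every particle satisfies, for every unit vector $\theta$,
$$|\theta^\top(y_t-y_0)|\le D_t(\theta):=\frac M2\int_0^t|k_s^\top\theta|\,ds. \tag{16}$$

*Step 2 (The initial tails).* A standard Gaussian variable exceeds $D+2$, for $D\ge0$, with probability at least
$$(2\pi)^{-1/2}e^{-(D+3)^2/2}\ge e^{-D^2-10}.$$
For $N=\infty$, we have $Q_0=I$ and, for all unit $\theta$ and $D\ge0$,
$$\text{the fraction of particles with }\theta^\top y_0\ge D+1\text{ is at least }e^{-D^2-11}. \tag{17}$$

For finite $N$, $y_0^i=g^i-\bar g$, where the $g^i$ are i.i.d. standard Gaussian vectors with average $\bar g$. Let $E_N$ be the event on which:

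- $|\bar g|\le1$ and $\frac12I\preceq Q_0\preceq2I$;
- the empirical measure of the $g^i$ is within $N^{-1/4}$ of the Gaussian measure on every half-space.

By the Vapnik–Chervonenkis inequality [24], the last condition fails with probability at most $4(2N+1)^{d+1}e^{-\sqrt N/8}$. Hence $\mathsf P(E_N)\to1$.

On $E_N$, for large $N$, (17) holds whenever $D^2\le\frac16\log N$. By (15) and Cauchy–Schwarz, $D_t(\theta)^2\le M^2t/2$. So (17) applies to $D=D_t(\theta)$ for all $t\le T_N$. Set $T_\infty=\infty$.

*Step 3 (The tails bound the volume).* By (16) and (17), for $t\le T_N$,
$$\theta^\top Q_t\theta\ge e^{-D_t(\theta)^2-11}.$$
Apply this to an orthonormal eigenbasis $\theta_1,\dots,\theta_d$ of $Q_t$. With (15) and Minkowski's inequality,
$$J_t\le12d+\sum_jD_t(\theta_j)^2\le12d+\frac{M^2}4\Big(\int_0^t\|k_s\|_F\,ds\Big)^2. \tag{18}$$

Hardy's inequality [23] states that, for $f\ge0$,
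$$\int_0^\infty t^{-2}\Big(\int_0^tf\Big)^2dt\le4\int_0^\infty f^2 .$$
Thus, for $T\le T_N$,
$$\int_0^T\frac{\iota_t}{1+t}\,dt=\int_0^\infty\frac{J_{t\wedge T}}{(1+t)^2}\,dt\le12d+M^2\,\mathrm{Tr}\,Q_0\le2d(M^2+6).\qquad∎$$

**Proof of Cor. 1.** By (8) and dominated convergence,
$$\frac{\mathsf EJ_T}{1+T}=\int_0^T\frac{\mathsf E\iota_t}{1+t}\,\frac{1+t}{1+T}\,dt\to0 .$$
Lemma 1 gives $\|K_t\|^2\le C\iota_t$, so $\overline{\|K\|^2}=0$. From (3),
$$m_t=e^{At}m_0+\int_0^te^{A(t-s)}K_s\big((h(X_s)-\hat h_s)\,ds+dW_s\big). \tag{19}$$
Since $A$ is Hurwitz and $|h(X_s)-\hat h_s|\le M$,
$$\mathsf E|m_t|^2\le Ce^{-\alpha t}\,\mathsf E|m_0|^2+C\int_0^te^{-\alpha(t-s)}\,\mathsf E\|K_s\|^2\,ds. \tag{20}$$
Hence $\overline{|m|^2}=0$. The claim follows because $\mathsf E|X_t|^2\to\mathrm{Tr}(\Gamma_\infty)$. ∎

**Proof of Prop. 1.** Put
$$\Psi_n=F_{n-1}\cdots F_0\Gamma_0^{1/2},\qquad y_n=\Psi_n^{-1}\xi_n,\qquad k_n=\Psi_n^{-1}K_nS_n^{-1/2},\qquad Q_n=\langle y_ny_n^\top\rangle .$$
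With $P_n=(I+S_n^{1/2})^{-1}$, we have $y_{n+1}=y_n-k_nP_n\tilde h_n$ and $\|P_n\|\le\frac12$. The identity $2P_nS_n^{1/2}-P_n^2(S_n-I)=I$ gives $Q_{n+1}=Q_n-k_nk_n^\top$.

Thus (16)–(18) hold with sums in place of integrals and $J_n=-\log\det Q_n$. In particular, $Q_n\succ0$. Also
$$J_{n+1}-J_n\ge\mathrm{Tr}(k_n^\top Q_n^{-1}k_n)=\mathrm{Tr}(S_n^{-1}K_n^\top\Sigma_n^{-1}K_n).$$
The required sum is therefore at most $\sum_{n\ge1}J_n/(n(n+1))$. Apply (18) and the discrete Hardy inequality, whose constant is also $4$ [23]. ∎

## Appendix C: Proof of Thm. 2

Write $A=-a$. Condition on an initial ensemble in $E_N$ with distinct particles. Let $\rho>0$ be small. The constants $C$ do not depend on $N$, $\rho$ or this ensemble.

*Step 1 (The gain becomes small).* Put $\eta=\kappa\rho^4$ and
$$\tau=\inf\{t:K_t^2+m_t^2\le\eta^2\}.$$
By (8), (20) and Lemma 1,
$$\mathsf E\int_0^{T_N}\frac{K_t^2+m_t^2}{1+t}\,dt\le C .$$
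Hence
$$\mathsf P(\tau>T)\le\frac{C}{\eta^2\log(1+T)}\qquad\text{for }T\le T_N. \tag{21}$$

*Step 2 (A small gain forces a cluster).* In
$$K=\langle\xi\,(h(m+\xi)-h(m))\rangle,$$
every term is nonnegative. Take $\rho,\eta\le r$. At time $\tau$, each particle with $|\xi^i|>\rho$ contributes at least $\kappa\rho^2/(N-1)$. So $S=\{i:|\xi^i_\tau|\le\rho\}$ omits at most $\rho^2N$ particles.

The difference of two particles solves a homogeneous linear equation, so their order is preserved. Let $w_t$ be the distance between the extreme particles of $S$, and let $s_t\ge0$ be the secant slope of $h$ between them. For $v_t=w_t/\sqrt{\Sigma_t}$, equations (4) and (6) give
$$\frac d{dt}\log v_t=\frac{K_t}2\Big(\frac{K_t}{\Sigma_t}-s_t\Big). \tag{22}$$

Let $\tau'=\inf\{t\ge\tau:v_t\ge e\,v_\tau\}$. On $[\tau,\tau']$, we have $w_t\le C\rho$ and
$$\Big|\sum_{i\in S}\xi_t^i\Big|=\Big|\sum_{i\notin S}\xi_t^i\Big|\le\rho N\sqrt{\Sigma_t}.$$
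Together with $K^2\le\Sigma\langle(h(m+\xi)-h(m))^2\rangle$ and (II), this yields
$$|\xi_t^i|\le C\rho\quad(i\in S),\qquad 0\le K_t\le C\rho. \tag{23}$$

For small $\rho$, it follows that $s_t\ge\kappa$ whenever $|m_t|\le r$. In all cases, then, $s_t\ge\kappa(1-m_t^2/r^2)$. So on $[\tau,\tau']$,
$$\frac d{dt}\log v_t\le\Big(-\frac\kappa2+C\rho\Big)K_t+C\rho\,m_t^2. \tag{24}$$

*Step 3 (The cluster persists).* Fix $\lambda>0$. By the exponential martingale inequality, outside an event of probability at most $e^{-\lambda}$,
$$\int_\tau^t2mK\,dW\le\lambda+2\int_\tau^tm^2K^2\,ds\qquad\text{for all }t\ge\tau .$$
Itô's formula then gives
$$0\le m_t^2\le\eta^2+\lambda+\int_\tau^t\big(-2am^2+2M|m|K+K^2+2m^2K^2\big)\,ds .$$
For small $\rho$ and $t\le\tau'$, Young's inequality and (23) imply
$$a\int_\tau^tm^2\,ds\le1+\lambda+C\int_\tau^tK^2\,ds .$$
Substituting into (24),
$$\log\frac{v_t}{v_\tau}\le\Big(-\frac\kappa2+C\rho\Big)\int_\tau^tK\,ds+C\rho(1+\lambda).$$
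This is at most $\frac12$ when $\rho$ is small enough. Hence $\tau'=\infty$, and (23) holds for all $t\ge\tau$.

Choose $\lambda$ with $e^{-\lambda}\le\delta/3$. Next choose $\rho$, small enough also that $C\rho\le\delta$ and $\rho^2\le\delta$. Choose $T$ so that the bound in (21) is at most $\delta/3$. Finally, take $N_0$ so that $T_N\ge T$ and $\mathsf P(E_N^c)\le\delta/3$ for $N\ge N_0$. This proves (i) and (ii).

*Step 4 (The error).* Remove the conditioning. The variables
$$K_t^2\le2M^2\Sigma_t\le2M^2(\Sigma_0+\Gamma_\infty)$$
are bounded in $L^2$, uniformly in $t,N$. So (i) gives $\mathsf EK_t^2\to0$ as $t,N\to\infty$. The two limits follow from (20) and
$$\Sigma_t-\Gamma_\infty=e^{-2at}(\Sigma_0-\Gamma_\infty)-\int_0^te^{-2a(t-s)}K_s^2\,ds.\qquad∎$$

## Appendix D: Proof of Thm. 3

By Lemma 1, $(\Sigma_t,K_t)$ stays in a compact set independent of $N$. Thus $\|F_t\|\le C$ and $cI\preceq R_t\preceq CI$. Constants without subscripts do not depend on $N,T,t_0$.

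Let $\Phi_{t,s}$ be the transition matrix of $F$, and put $t=t_0+T$. By (6),
$$\frac d{dt}\log\det\Sigma=2\,\mathrm{Tr}F+\nu-\iota .$$
Liouville's formula gives
$$\int_{t_0}^t(\iota-\nu)\,dr\le2d\log\|\Phi_{t,t_0}\|+C. \tag{25}$$
It remains to bound the growth of $\Phi$.

*Step 1 (The noise creates Gaussian tails).* For $s\in\{t_0,t_0+1,\dots,t-1\}$, define
$$\zeta_r^i=\xi_s^i+\int_s^r\Phi_{u,s}^{-1}\sigma_u\,d\tilde B_u^i,\qquad V_r=\int_s^r\Phi_{u,s}^{-1}R_u\Phi_{u,s}^{-\top}\,du .$$
The first unit of time gives $V_t\succeq cI$. By variation of constants,
$$\Phi_{t,s}^{-1}\xi_t^i=\zeta_t^i-\frac12\int_s^t\Phi_{r,s}^{-1}K_r\tilde h_r^i\,dr. \tag{26}$$

Let $\pi_s$ be the empirical law of the $\zeta_t^i$. Let $\pi_s'$ be the empirical law of the $\xi_s^i$ convolved with $\mathcal N(0,V_t)$. For $N=\infty$, these laws coincide.

For finite $N$, fix $z\in\mathbb R^d$ and consider
$$Y_r=\frac1N\sum_i\exp\Big(\mathrm i\,z^\top\zeta_r^i+\tfrac12z^\top V_rz\Big).$$
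By Itô's formula, its drift is bounded by
$$\frac{C_{z,T}}{N}\sum_i|1-\beta^2\Pi_{ii}|\le \frac{C_{z,T}}N .$$
Since $\|\Pi\|\le1$, its martingale part has quadratic variation at most $C_{z,T}/N$. Thus the characteristic functions satisfy
$$\mathsf E|\hat\pi_s(z)-\hat\pi_s'(z)|\le\mathsf E|Y_t-Y_s|\le C_{z,T}N^{-1/2}.$$

By (26), both laws have second moments bounded by a deterministic $C_T$. The set of such laws is weakly compact. On it, the Prokhorov metric is uniformly equivalent to the weakly continuous metric $\int|\hat\pi(z)-\hat\pi'(z)|e^{-|z|^2}dz$. By dominated convergence, the Prokhorov distance between $\pi_s$ and $\pi_s'$ therefore tends to zero in probability as $N\to\infty$, uniformly in $t_0$ and $s$.

For $\delta\in(0,1)$, let $G_\delta$ be the event that all $T$ of these distances are less than $\delta$.

*Step 2 (Tails prevent exponential growth).* This step is pathwise. Put $\epsilon=T^{-1/3}$. Choose a unit vector $\theta$ such that $p_r=\Phi_{t,r}^\top\theta$ satisfies $|p_{t_0}|=\|\Phi_{t,t_0}\|$. Choose $s$ in the grid above to maximize $e^{\epsilon s}|p_s|$. Since $F$ is bounded,
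$$|p_r|\le Ce^{-\epsilon(r-s)}|p_s|\quad(s\le r\le t),\qquad |p_{t_0}|\le e^{\epsilon T}|p_s|. \tag{27}$$

Multiply (26) by $p_s^\top$ and use $|\tilde h|\le M$. With $D=C/\epsilon$, every particle satisfies
$$|\theta^\top\xi_t^i-p_s^\top\zeta_t^i|\le D|p_s| .$$

Since $V_t\succeq cI$, the measure $\pi_s'$ gives the set $\{x:|p_s^\top x|\ge(D+2)|p_s|\}$ mass at least $2\delta$, where $\delta=e^{-C'/\epsilon^2}$ for a suitable constant $C'$. On $G_\delta$, a fraction at least $\delta$ of the particles therefore has $|p_s^\top\zeta_t^i|\ge(D+1)|p_s|$. For these particles, $|\theta^\top\xi_t^i|\ge|p_s|$. Hence
$$\delta|p_s|^2\le\theta^\top\Sigma_t\theta\le C .$$
By (27), on $G_\delta$,
$$\log\|\Phi_{t,t_0}\|\le\epsilon T+C\epsilon^{-2}\le CT^{2/3}.$$

Choose $N_0$ so that $\mathsf P(G_\delta^c)\le1/T$ for $N\ge N_0$. Since $\iota-\nu$ is bounded, (25) proves (10). Summing (10) over consecutive windows gives $\overline{\iota-\nu}\le CT^{-1/3}$ for $N\ge N_0$. As $T$ is arbitrary, the remaining claims follow. ∎

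## Appendix E: Proof of Thm. 4

The Lipschitz constant of (11) is at most $\|H\|$. So the bounds of Lemma 1 are uniform in $N$ and $L$, as are all constants below. The assumptions on $\phi$ give $|h|\le CL$ and
$$h(x+\xi)-h(x)=DH\xi\quad\text{for a diagonal }D=D(x,\xi),\quad 0\preceq D\preceq I, \tag{28}$$
$$|h(x+\xi)-h(x)-\nabla h(x)\xi|\le C|\xi|^2/L, \tag{29}$$
$$|\nabla h(x)x|^2\le h(x)^\top\nabla h(x)x. \tag{30}$$
The last inequality holds because $s\phi'(s)$ lies between $0$ and $\phi(s)$.

Write $Y=O(b)$ if $\limsup_t(\mathsf E|Y_t|^p)^{1/p}\le C_pb$ for every $p<\infty$. All processes below have moments of every order on bounded time intervals. We use the following fact.

**(F)** Suppose that $V\ge0$ has drift at most $-\alpha V+Y$, where $Y=O(1)$, and quadratic variation rate at most $CV$. Then $V=O(1)$.

Indeed, for $p\ge2$, Itô's formula and Young's inequality give
$$\frac d{dt}\mathsf EV^p\le-\frac{p\alpha}2\mathsf EV^p+C_p(1+\mathsf E|Y|^p).$$

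*Step 1 (The tails).* We show that
$$\langle|\xi|^k\rangle=O(1)\quad\text{for every }k. \tag{31}$$
Put $\hat H=K^\top\Sigma^{-1}$.

In case (a), let $q=\xi^\top\Sigma^{-1}\xi$ for one particle. By (4), (6) and $\beta^2\le d+1$, its quadratic variation rate is at most $Cq$. Its drift is at most
$$-\xi^\top\Sigma^{-1}(R-KK^\top)\Sigma^{-1}\xi-(\hat H\xi)^\top\tilde h+C .$$
The first term is at most $-(\varepsilon+\chi)q$. By (28), $\tilde h=DH\xi+h(m)-\hat h$, and $|h(m)-\hat h|\le C$. Since $(H\xi)^\top DH\xi\ge0$,
$$-(\hat H\xi)^\top DH\xi\le|(\hat H-H)\xi|\,|H\xi|\le\chi q .$$
The drift is therefore at most $-\varepsilon q+C\sqrt q+C$. Now (F) and Jensen's inequality give (31).

In case (b), $K^2\le H^2\Sigma^2$, so $\dot\Sigma\ge\mathrm{Ricc}(\Sigma)$. Thus $\Sigma_t$ dominates a Riccati solution converging to $\Sigma_\infty$, and
$$2F_t\Sigma_t=2A\Sigma_t+\Sigma_B-R\le K_\infty^2-R+o(1).$$
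Hence $F_t\le-\alpha$ after a deterministic time. Also, $K\tilde h$ is a centered nondecreasing function of $\xi$, so $\langle\xi^{2k-1}K\tilde h\rangle\ge0$. Itô's formula gives
$$\frac d{dt}\mathsf E\langle\xi^{2k}\rangle\le-2k\alpha\,\mathsf E\langle\xi^{2k}\rangle+C_k\,\mathsf E\langle\xi^{2k-2}\rangle .$$
Induction and Jensen's inequality give (31).

*Step 2 (The mean).* By (19) and $|h|\le CL$, we have $m=O(L)$. Since $\langle\xi\rangle=0$, (29) gives
$$\|\hat H-\nabla h(m)\|\le C\langle|\xi|^3\rangle/L .$$
Hence $u:=\hat Hm-\nabla h(m)m=O(1)$.

The process $V=m^\top\Sigma^{-1}m$ has martingale differential $2(\hat Hm)^\top dW$ and drift
$$-m^\top\Sigma^{-1}\Sigma_B\Sigma^{-1}m+|\hat Hm|^2+2(\hat Hm)^\top(h(X)-\hat h)+\iota .$$
By (30),
$$|\hat Hm|^2-2(\hat Hm)^\top h(m)\le C|u||m|+|u|^2 .$$
Also $|h(X)|\le C|X|$ and $|h(m)-\hat h|\le C$. The drift is thus at most $-\alpha V+C(1+|X|^2+|u|^2)$. By (F), $m=O(1)$.

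*Step 3 (The covariance).* By (29) at $x=0$ and Steps 1–2,
$$\varrho:=\langle|h(m+\xi)-H(m+\xi)|^2\rangle^{1/2}=O(1/L).$$
By Cauchy–Schwarz,
$$\|K-\Sigma H^\top\|+|\hat h-Hm|\le C\varrho,\qquad \|\dot\Sigma-\mathrm{Ricc}(\Sigma)\|\le C\varrho. \tag{32}$$

At a fixed time, choose $v_j$ with $\Sigma v_j=\lambda_j\Sigma_\infty v_j$ and $v_i^\top\Sigma_\infty v_j=\delta_{ij}$. Since $\mathrm{Ricc}(\Sigma_\infty)=0$,
$$v_j^\top\mathrm{Ricc}(\Sigma)v_j=(1-\lambda_j)\big(v_j^\top\Sigma_Bv_j+\lambda_j|H\Sigma_\infty v_j|^2\big).$$
Therefore $U=\mathrm{Tr}[(\Sigma_\infty^{-1}\Sigma-I)^2]=\sum_j(\lambda_j-1)^2$ satisfies
$$\dot U=2\sum_j(\lambda_j-1)\,v_j^\top\dot\Sigma v_j\le-\alpha U+C\varrho^2 .$$
Thus $\Sigma-\Sigma_\infty=O(1/L)$. By (32), $K-K_\infty=O(1/L)$ as well.

*Step 4 (The estimate).* The difference $\Delta=m-\hat m$ solves
$$d\Delta=(A-K_\infty H)\Delta\,dt+(K-K_\infty)\big((h(X)-\hat h)\,dt+dW\big)-K_\infty(\hat h-Hm)\,dt. \tag{33}$$
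The first matrix is Hurwitz. The remaining drift and the diffusion coefficient are $O(1/L)$. Variation of constants and the Itô isometry give $\limsup_t\mathsf E|\Delta_t|^2\le C/L^2$. ∎

## Appendix F: Proof of Thm. 5

Put $\iota_\infty=\mathrm{Tr}(K_\infty^\top\Sigma_\infty^{-1}K_\infty)=\mathrm{Tr}(H\Sigma_\infty H^\top)$.

*Upper bound.* The law with $\sigma=(R^\varepsilon)^{1/2}$ is nondegenerate, and it is robust by Thm. 4. Since $\chi$ vanishes at $(\Sigma_\infty,K_\infty)$, its stationary noise rate is $\iota_\infty+\varepsilon d$.

*Lower bound.* Take any nondegenerate robust law. Put
$$e=e(L,N)=\limsup_{t\to\infty}\mathsf E|\Delta_t|^2,$$
and consider $L,N$ with $e\le1$. Constants below do not depend on $L,N$.

We have $\hat m=O(1)$ and $|\hat h|\le C(1+|m|)$. So the drift in (33) is bounded in $L^2$ for large $t$. Apply Itô's formula to $|\Delta|^2$, take expectations and average in time. This gives
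$$\overline{\|K-K_\infty\|_F^2}\le C\sqrt e .$$

By (6),
$$\frac d{dt}(\Sigma-\Sigma_\infty)=A(\Sigma-\Sigma_\infty)+(\Sigma-\Sigma_\infty)A^\top-(KK^\top-K_\infty K_\infty^\top).$$
Since $A$ is Hurwitz, $\overline{\|\Sigma-\Sigma_\infty\|}\le Ce^{1/4}$.

The function $\iota-\nu$ of $(\Sigma,K)$ is Lipschitz on a compact set containing $(\Sigma_\infty,K_\infty)$ and all values allowed by Lemma 1. Hence
$$\iota_\infty-\nu_\infty\le\overline{\iota-\nu}+Ce(L,N)^{1/4}.$$
For fixed $L$, let $N\to\infty$ and apply Thm. 3. Then let $L\to\infty$ and use robustness. This gives $\nu_\infty\ge\iota_\infty$. (If $H=0$, this inequality is immediate.) The same argument applies with $N=\infty$ throughout. ∎

## References

[1] A. Taghvaei and P. G. Mehta, "An optimal transport formulation of the ensemble Kalman filter," *IEEE Trans. Automat. Control*, vol. 66, 2021; arXiv:1910.02338.

[2] T. Yang, R. S. Laugesen, P. G. Mehta, and S. P. Meyn, "Multivariable feedback particle filter," *Automatica*, vol. 71, 2016.

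[3] K. Bergemann and S. Reich, "An ensemble Kalman-Bucy filter for continuous data assimilation," *Meteorol. Z.*, vol. 21, 2012.

[4] J. de Wiljes, S. Reich, and W. Stannat, "Long-time stability and accuracy of the ensemble Kalman-Bucy filter for fully observed processes and small measurement noise," *SIAM J. Appl. Dyn. Syst.*, vol. 17, 2018.

[5] E. Abedi and S. C. Surace, "Gauge freedom within the class of linear feedback particle filters," arXiv:1903.06689.

[6] J. W. Kim, A. Taghvaei, and P. G. Mehta, "Derivation and extensions of the linear feedback particle filter based on duality formalisms," *IEEE Conf. Decision and Control*, 2018.

[7] A. N. Bishop and P. Del Moral, "On the mathematical theory of ensemble (linear-Gaussian) Kalman-Bucy filtering," arXiv:2006.08843.

[8] F. Hoffmann, S. Park, and A. M. Stuart, "Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting," arXiv:2606.07729.

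[9] T. Lange and W. Stannat, "Mean field limit of ensemble square root filters – discrete and continuous time," arXiv:2011.10516.

[10] F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk, "Quantitative Wasserstein propagation of chaos for transport ensemble filters," arXiv:2606.25346.

[11] E. Calvello, P. Monmarché, A. M. Stuart, and U. Vaes, "Accuracy of the ensemble Kalman filter in the near-linear setting," arXiv:2409.09800.

[12] W. G. Lawson and J. A. Hansen, "Implications of stochastic and deterministic filters as ensemble-based data assimilation methods in varying regimes of error growth," *Mon. Weather Rev.*, vol. 132, 2004.

[13] P. Sakov and P. R. Oke, "Implications of the form of the ensemble transformation in the ensemble square root filters," *Mon. Weather Rev.*, vol. 136, 2008.

[14] J. L. Anderson, "A non-Gaussian ensemble filter update for data assimilation," *Mon. Weather Rev.*, vol. 138, 2010.

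[15] J. Amezcua, K. Ide, C. H. Bishop, and E. Kalnay, "Ensemble clustering in deterministic ensemble Kalman filters," *Tellus A*, vol. 64, 2012.

[16] J. Lei, P. Bickel, and C. Snyder, "Comparison of ensemble Kalman filters under non-Gaussianity," *Mon. Weather Rev.*, vol. 138, 2010.

[17] D. Kelly, A. J. Majda, and X. T. Tong, "Concrete ensemble Kalman filters with rigorous catastrophic filter divergence," *Proc. Natl. Acad. Sci.*, vol. 112, 2015.

[18] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[19] D. T. Pham, "Stochastic methods for sequential data assimilation in strongly nonlinear systems," *Mon. Weather Rev.*, vol. 129, 2001.

[20] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[21] S. K. Mitter and N. J. Newton, "Information and entropy flow in the Kalman–Bucy filter," *J. Stat. Phys.*, vol. 118, 2005.

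[22] B. R. Hunt, E. J. Kostelich, and I. Szunyogh, "Efficient data assimilation for spatiotemporal chaos: A local ensemble transform Kalman filter," *Physica D*, vol. 230, 2007.

[23] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge Univ. Press, 1952, Thms. 326–327.

[24] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.
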